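# SHARPNESS OF THE SMOOTHNESS HYPOTHESIS FOR SYSTEMS OF VARIATIONAL INEQUALITIES: DIVERGENCE AND EXPONENTIAL LOWER BOUNDS IN $\ell_p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid viscosity extragradient method solves a general system of variational inequalities with two inverse-strongly accretive mappings in strictly convex, 2-uniformly smooth Banach spaces. We show that in $\ell_p$, $1<p<2$, one pair of such mappings, both linear, makes it diverge for all constant step sizes. No other method is efficient there: for any given step sizes, reaching a certain fixed residual in $\ell_p^{2k}$ takes exponentially many evaluations in the worst case. We also prove a converse of the convergence theorem. A smooth space $X$ is strictly convex and 2-uniformly smooth if and only if the theorem holds, for some step sizes, in every closed subspace of $L^2([0,1];X)$. Corresponding results hold for inverse-strong accretivity of order $q\in(1,2]$.

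**Key Words and Phrases:** General system of variational inequalities, hybrid viscosity extragradient method, inverse-strongly accretive mapping, uniform smoothness, lower bound.

**2020 Mathematics Subject Classification:** 47J25, 47H06, 46B20, 49J40.

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $j$. For $q>1$ put $j_q(x)=\|x\|^{q-2}j(x)$ and $j_q(0)=0$. Let $C\subset E$ be a nonempty closed convex set which admits a sunny nonexpansive retraction $\Pi_C:E\to C$. We write $F(T)$ for the fixed point set of a mapping $T$.

For $1<q\le2$ and $\alpha>0$, a mapping $B:C\to E$ is *$\alpha$-inverse-strongly accretive of order $q$* if
$$\langle Bx-By,j_q(x-y)\rangle\ge\alpha\|Bx-By\|^q,\quad\forall x,y\in C.$$
When no order is mentioned, $q=2$.

Given $B_1,B_2:C\to E$ and step sizes $\rho,\eta>0$, the general system of variational inequalities (GSVI) asks for $(x^*,y^*)\in C\times C$ with
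$$\begin{cases}\langle\rho B_1y^*+x^*-y^*,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\eta B_2x^*+y^*-x^*,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$
Ceng, Wang and Yao [5] studied it in Hilbert spaces in 2008. Its solutions are the pairs with $x^*\in F(G)$ and $y^*=\Pi_C(I-\eta B_2)x^*$, where
$$G=\Pi_C(I-\rho B_1)\Pi_C(I-\eta B_2);$$
see [4, Lemma 2.7]. We therefore call $F(G)$ the solution set.

In 2018, Ceng, Petruşel, Yao and Yao [4] introduced the iteration
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)\big[\lambda Gx_n+\mu S_nx_n+(1-\lambda-\mu)J_{r_n}x_n\big],\tag{1.2}$$
where $x_0\in C$ and $J_r=(I+rA)^{-1}$. Their assumptions on the data and parameters are the following.

**(D)** The mapping $f:C\to C$ is a contraction. The operator $A$ is accretive and $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$. The mappings $S_n:C\to C$ are nonexpansive, $\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty$ for bounded $D\subset C$, and their pointwise limit has fixed point set $\bigcap_nF(S_n)$. Finally,
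$$\Omega:=\bigcap_nF(S_n)\cap F(G)\cap A^{-1}0\ne\emptyset.$$

**(P)** The numbers $\lambda,\mu,\alpha_n,\beta_n$ are positive, $\lambda+\mu<1$, $\alpha_n+\beta_n\le1$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. The sequence $\{r_n\}$ decreases to a positive limit.

**Theorem 1.1.** ([4, Theorem 3.1]) *Let $E$ be strictly convex and 2-uniformly smooth with constant $c$. Let $B_1,B_2$ be $\alpha$- and $\beta$-inverse-strongly accretive, and let $0<\rho\le\alpha/c^2$, $0<\eta\le\beta/c^2$. Under (D) and (P), the sequence (1.2) converges strongly to a point of $\Omega$.*

The hypothesis of 2-uniform smoothness also appears in the work of Aoyama, Iiduka and Takahashi [1] and of Yao, Liou and Kang [13]. It excludes $L^p$ for $1<p<2$. López et al. [7] and Song and Ceng [11] treat $q$-uniformly smooth spaces, but they assume inverse-strong accretivity of order $q$, which is more restrictive when $q<2$. Sipoş [10] showed that an apparently weaker smoothness condition of Zhou, used for Mann iterations, is equivalent to 2-uniform smoothness. These results leave open whether the smoothness is needed for convergence or only for the known proofs.

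We answer this question for (1.1). Call $E$ *$q$-admissible* if there exist $\alpha,\beta,\rho,\eta>0$ with the following property: for every $C$ as above, all $\alpha$- and $\beta$-inverse-strongly accretive $B_1,B_2$ of order $q$, and every $x_0\in C$, conditions (D) and (P) imply that (1.2) converges strongly to a point of $\Omega$. Our results are as follows.

1. Let $1<p<q\le2$. On $\ell_p$, one pair of linear inverse-strongly accretive operators of order $q$ makes (1.2) diverge for all $\rho,\eta>0$ (Corollary 3.2).
2. For the same $p,q$ and any given $\alpha,\beta,\rho,\eta$, every closed subset of $\ell_p$ is isometric to a solution set in $\ell_p$. In $\ell_p^{2k}$, any method needs at least $2^{k-1}-1$ evaluations in the worst case to reach, with probability $1/2$, a certain residual independent of $k$ (Corollary 3.3).
3. A smooth space $X$ is strictly convex and $q$-uniformly smooth if and only if all closed subspaces of $L^q([0,1];X)$ are $q$-admissible (Corollary 3.4).
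4. For $q=2$, and smooth spaces with a monotone basis whose finite sections have $C^2$ norm off the coordinate hyperplanes, the equivalence holds for the space itself (Corollary 3.5).

In the first two results $C$ is the whole space, so the difficulty does not come from the retraction.

The construction starts from a familiar Euclidean fact. If $R$ is $b$ times a quarter turn of the plane, then $R$ and $-R$ are monotone, yet $(I-R)(I+R)=(1+b^2)I$. We place such a rotation at a point where the unit sphere is sharply curved, and add damping transversal to that point. The gain of the two steps then exceeds the loss that inverse-strong accretivity demands.

## 2. Preliminaries

Throughout, $1<q\le2$. A Banach space $E$ is $q$-uniformly smooth if and only if, for some $c>0$,
$$\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2c^q\|y\|^q,\quad\forall x,y\in E;\tag{2.1}$$
see [2]. The least such $c$ is its smoothness constant.

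A linear projection of norm one is a sunny nonexpansive retraction onto its range. The duality mapping of a subspace is obtained from that of $E$ by restriction. Hence an example in a 1-complemented subspace $Y$ is also an example in $E$, with $C=Y$.

The first statement is Theorem 1.1 for general $q$, obtained by the standard estimate of [7, 12].

**Proposition 2.1.** *A strictly convex, $q$-uniformly smooth Banach space is $q$-admissible.*

*Proof.* Combining (2.1) with $\|x-y\|^q\ge\|x\|^q-q\langle y,j_q(x)\rangle$ gives
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+2c^q\|y\|^q.$$
So $I-\rho B_1$ and $I-\eta B_2$ are nonexpansive when $2c^q\rho^{q-1}\le q\alpha$ and $2c^q\eta^{q-1}\le q\beta$. Of the hypotheses on $E,B_1,B_2$, the proof of [4, Theorem 3.1] uses only this nonexpansiveness, strict convexity and uniform smoothness. It therefore applies unchanged. $\square$

The next lemma is the usual obstruction to Bruck's lemma [3] on convex combinations, adapted to (1.2).

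**Lemma 2.2.** *A smooth $q$-admissible space is strictly convex.*

*Proof.* Suppose that $\|x\|=\|x\pm z\|=1$ with $z\ne0$, and let $\varphi=j(x)$. Then $\varphi(z)=0$, so $P_\pm y=\varphi(y)(x\pm z)$ are projections of norm one. Take $C=E$, $B_1=B_2=0$, $S_n=P_-$, $A=I-P_+$, $f\equiv x$ and $x_0=x$. Then $J_r=(I+rP_+)/(1+r)$, and (D) holds with $\Omega=\{0\}$. But $\varphi(x_n)=1$ for all $n$. $\square$

Linear operators and functionals on a space $Y$ will act pointwise on $Y$-valued functions. Measures are $\sigma$-finite.

**Lemma 2.3.** *Let $1<p\le q$, $\gamma>0$ and $\tau\ge0$. Let $U$ be a linear operator on a finite-dimensional smooth space $Y$ with*
$$\langle Ux,j_q(x)\rangle\ge\gamma\|Ux\|^q+\tau\|x\|^q,\quad\forall x\in Y.$$
*Then the same inequality holds on $L^p(\nu;Y)$ for every measure $\nu$. It also holds for the direct sum of a sequence of such operators, with common $\gamma,\tau$, on the $\ell_p$-sum of their spaces.*

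*Proof.* The hypothesis gives $\|U\|\le\gamma^{-1/(q-1)}$, so the induced operators are bounded. Let $\|x\|=1$. On $\{x(\omega)\ne0\}$ put $h(\omega)=\|Ux(\omega)\|/\|x(\omega)\|$ and $d\nu'=\|x(\omega)\|^p\,d\nu$. Then $\nu'$ is a probability measure and $j(x)(\omega)=j_p(x(\omega))$. Hence
$$\langle Ux,j(x)\rangle\ge\gamma\int h^q\,d\nu'+\tau\ge\gamma\Big(\int h^p\,d\nu'\Big)^{q/p}+\tau=\gamma\|Ux\|^q+\tau.$$
For direct sums, replace integrals by series. $\square$

We now isolate the geometric configuration behind our examples. Let $Y$ be a finite-dimensional smooth space. Given a unit vector $e$, a vector $w$ and a functional $\psi$, write
$$\varphi=j(e),\quad\theta=\psi(w),\quad Px=\varphi(x)e,\quad Q=I-P,\quad Rx=\varphi(x)w-\psi(x)e.$$
For unit vectors $x$ put
$$d(x)=\langle Qx,j(x)\rangle=1-\varphi(x)\langle e,j(x)\rangle\in[0,2].$$

**Definition 2.4.** Let $\Gamma\ge1$ and $0<a\le1$. The quadruple $(e,w,\psi,a)$ is a *$\Gamma$-frame of order $q$* if $\varphi(w)=\psi(e)=0$, $\theta>0$, $\|\psi\|\le a$, and every unit vector $x$ satisfies
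$$|\langle Rx,j(x)\rangle|\le\tfrac1{12}\big(a\,d(x)+\theta\big),\tag{2.2}$$
$$\Gamma\big(a\|Qx\|+\|w\|\big)^q\le a\,d(x)+\theta.\tag{2.3}$$

The following three lemmas supply frames.

**Lemma 2.5.** *If $1<p<q\le2$, then $\ell_p^2$ has a $\Gamma$-frame of order $q$ for every $\Gamma\ge1$.*

*Proof.* For $s\in\mathbb R$ write $[s]=|s|^{p-1}\operatorname{sgn}s$, and put
$$D(s)=(s-1)([s]-1),$$
$$g_1(s)=[s]-1-(p-1)(s-1),\qquad g_2(s)=s([s]-1)-(p-1)(s-1)[s].$$
The function $D$ is positive for $s\ne1$. It is asymptotic to $(p-1)(s-1)^2$ at $1$ and to $|s|^p$ at infinity. Both $g_1$ and $g_2$ are $O((s-1)^2)$ at $1$ and $O(|s|^p)$ at infinity. So there is $M=M(p)\ge1$ such that
$$|g_1(s)|+|g_2(s)|\le MD(s),\qquad|s-1|^p\le M(D(s)+1),\quad\forall s\in\mathbb R.\tag{2.4}$$

Let $a,t\in(0,1)$, $b=a/(12M)$ and $\Delta=(1+t^p)^{1/p}$. Define
$$e=\frac{(1,t)}{\Delta},\qquad w=\frac{b(-t^p,t)}{\Delta},\qquad\psi(x)=\frac{b(p-1)t^{p-1}(x_2-tx_1)}{\Delta^{p-1}}.$$
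Then $\varphi(x)=(x_1+t^{p-1}x_2)/\Delta^{p-1}$. Thus $\varphi(w)=\psi(e)=0$, and
$$\theta=(p-1)b^2t^p,\qquad\|\psi\|\le2b\le a,\qquad\|w\|\le2bt\le at.$$

For $x=(1,ts)$ we have $j_p(x)=(1,t^{p-1}[s])$ and $Qx=(s-1)(-t^p,t)/\Delta^p$. Consequently,
$$\langle Qx,j_p(x)\rangle=\frac{t^pD(s)}{\Delta^p},\qquad\langle Rx,j_p(x)\rangle=\frac{bt^p\big(g_1(s)+t^pg_2(s)\big)}{\Delta^p}.$$
Since $\Delta^p\le2$, $\|x\|\ge1$ and $\|Qx\|\le2t|s-1|$, (2.4) yields
$$|\langle Rx,j_p(x)\rangle|\le\frac a{12}\langle Qx,j_p(x)\rangle,\qquad\|Qx\|^p\le8M\big(\langle Qx,j_p(x)\rangle+t^p\|x\|^p\big).$$
By homogeneity and density, both inequalities hold on all of $\ell_p^2$. The first gives (2.2).

For unit $x$, raise the second inequality to the power $q/p\in(1,2)$ and use $d(x)\le2$. This gives $\|Qx\|^q\le256M^2(d(x)+t^q)$. With $M'=514M^2$ we obtain
$$(a\|Qx\|+\|w\|)^q\le M'a^q(d(x)+t^q).$$
Choose $a$ with $\Gamma M'a^{q-1}\le1$. Since $q>p$, we can then choose $t$ so small that $at^q\le\theta$. This proves (2.3). $\square$

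**Lemma 2.6.** *Let $X$ be a smooth Banach space which is not $q$-uniformly smooth. For every $\Gamma\ge1$, some two-dimensional subspace of $L^q([0,1];X)$ has a $\Gamma$-frame of order $q$.*

*Proof.* Choose $a\in(0,1)$ with $12\Gamma a^{q-1}\le1$, and put $b=a/240$ and $\Lambda=18a/b^2$. Since (2.1) fails for every $c$, there are $x,h\in X$ with
$$\|x+h\|^q+\|x-h\|^q-2\|x\|^q>\Lambda\|h\|^q.$$
The function $g(s)=\|x+sh\|^q+\|x-sh\|^q+\|sh\|^q$ is even, convex and of class $C^1$.

Let $d\pi=\frac12\exp(-|\omega|)\,d\omega$ on $\mathbb R$, so that $1\le\int|\omega|^q\,d\pi\le2$. The space $L^q(\pi;X\oplus_qX\oplus_qX)$ is smooth and isometric to $L^q([0,1];X)$. Let $Y$ be its subspace spanned by the independent functions
$$e(\omega)=(x+\omega h,\ x-\omega h,\ \omega h),\qquad v(\omega)=(h,-h,h).$$
Rescale the pair $(x,h)$ so that $\|e\|=1$. Since $g(\omega)\ge3\|\omega h\|^q$, we have $\|v\|^q=3\|h\|^q\le1$. Put
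$$\Psi(\tau)=\|e+\tau v\|^q=\int g(\omega+\tau)\,d\pi(\omega),\qquad y(\tau)=\frac{\Psi'(\tau)}q=\langle v,j_q(e+\tau v)\rangle.$$
The function $\Psi$ is even and convex. Hence $y$ is odd, $\varphi(v)=0$, $|t|\,\|v\|\le\|se+tv\|$ for all $s,t$, and
$$0\le\Psi(\tau)-1\le2\tau y(\tau).\tag{2.5}$$

Fubini's theorem gives the Stieltjes integral formula
$$y'(\tau)=\frac1{2q}\int\exp(-|s-\tau|)\,dg'(s).$$
So $K:=y'(0)$ satisfies $K\exp(-|\tau|)\le y'(\tau)\le K\exp(|\tau|)$. Restricting the integral to $[-1,1]$, we get
$$K\ge\frac{g'(1)}6\ge\frac{g(1)-g(0)}6\ge\frac{\Lambda\|v\|^q}{18}.\tag{2.6}$$
Integrating the bounds on $y'$ gives $y(\tau)\ge\frac K2\min\{\tau,1\}$ for $\tau\ge0$, and $|y(\tau)-K\tau|\le K\tau^2$ for $0\le\tau\le1$. Treating $\tau\le1$ and $\tau\ge1$ separately, we deduce
$$|y(\tau)-K\tau|\le2\tau y(\tau),\quad\forall\tau\ge0.\tag{2.7}$$
Moreover, $K\le2y(1)\le2\|v\|\,\|e+v\|^{q-1}\le4\|v\|$.

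Define $w=bv$ and $\psi(se+tv)=bKt$. Then $\|\psi\|\le4b\le a$ and $\|R\|\le5b$. By (2.6),
$$\theta=b^2K\ge a\|v\|^q.\tag{2.8}$$

Let $z=e+\tau v$; by symmetry we may assume $\tau\ge0$. Omitting the argument $\tau$, we have
$$\langle Qz,j_q(z)\rangle=\tau y,\qquad\langle Rz,j_q(z)\rangle=b\big(y-K\tau(\Psi-\tau y)\big).$$
If $\Psi\le2$, then $K\tau\le4\|z\|\le8$, and $|\Psi-\tau y-1|\le\tau y$ by (2.5). With (2.7), this gives $|\langle Rz,j_q(z)\rangle|\le10b\tau y$. If $\Psi\ge2$, then $\Psi\le4\tau y$ by (2.5), so $|\langle Rz,j_q(z)\rangle|\le5b\Psi\le20b\tau y$. As $20b=a/12$, (2.2) follows by homogeneity and density.

The contribution of the first two coordinates to $\Psi$ is even and convex, hence least at $\tau=0$. Jensen's inequality for the third coordinate then gives $\Psi-1\ge\|h\|^q(\tau^q-2)$. Using (2.5) and $\|z\|\ge1$, we obtain
$$\|Qz\|^q=3\|h\|^q\tau^q\le6\langle Qz,j_q(z)\rangle+2\|v\|^q\|z\|^q.$$
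This bound on $\|Qz\|^q$ also extends to all of $Y$. For unit $z$ it yields
$$\Gamma(a\|Qz\|+\|w\|)^q\le12\Gamma a^q\big(d(z)+\|v\|^q\big)\le a\,d(z)+\theta,$$
where the last step uses (2.8). $\square$

**Lemma 2.7.** *Let $Y$ be finite-dimensional, smooth and strictly convex, and let $\Gamma\ge1$. Suppose that $\frac12\|\cdot\|^2$ is of class $C^2$ near a unit vector $e$, with positive definite Hessian $H:Y\to Y^*$ at $e$. If $K:=\langle v,Hv\rangle\ge2\Gamma$ for some unit vector $v\in\ker j(e)$, then $Y$ has a $\Gamma$-frame of order 2.*

*Proof.* Homogeneity gives $He=\varphi$, so $\langle e,Hv\rangle=0$. Put $R_0x=\varphi(x)v-\langle x,Hv\rangle e$. As $h\to0$ in $\ker\varphi$, we have $j(e+h)=\varphi+Hh+o(\|h\|)$. Since $H$ is symmetric,
$$\langle h,j(e+h)\rangle=\langle h,Hh\rangle+o(\|h\|^2),\qquad\langle R_0(e+h),j(e+h)\rangle=o(\|h\|).$$
For unit $x\ne\pm e$, we have $Qx\ne0$, and strict convexity gives $d(x)\ge1-|\varphi(x)|>0$. By compactness there are $c_0>0$ and, for each $\delta>0$, a number $M_\delta$ such that all unit vectors satisfy
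$$d(x)\ge c_0t^2,\qquad|\langle R_0x,j(x)\rangle|\le\delta t+M_\delta t^2,\qquad\text{where }t=\|Qx\|.$$

Take $a=\min\{1,c_0/(2\Gamma)\}$ and $\delta=\sqrt{ac_0K}/12$. Choose $b>0$ with $bM_\delta\le ac_0/24$ and $b\|Hv\|\le a$. Set $w=bv$ and $\psi=bHv$, so that $R=bR_0$ and $\theta=Kb^2$. Then $b\delta t\le(ac_0t^2+\theta)/24$, which gives (2.2). Also
$$\Gamma(at+b)^2\le2\Gamma a^2t^2+2\Gamma b^2\le ac_0t^2+\theta,$$
which gives (2.3). $\square$

## 3. Main results

By the *basic iteration* we mean (1.2) with $C$ the whole space, $A=0$, $S_n=I$, $f=0$ and any parameters satisfying (P):
$$x_{n+1}=\beta_nx_n+(1-\alpha_n-\beta_n)\big[\lambda Gx_n+(1-\lambda)x_n\big].\tag{3.1}$$
If $B_1,B_2$ are linear, then $0\in\Omega$ and (D) holds. We say that $\{x_n\}$ *diverges geometrically* if $\liminf_n\|x_n\|^{1/n}>1$.

**Theorem 3.1.** *Let $\alpha,\beta,\rho,\eta>0$ and $\gamma=\max\{1,\alpha\rho^{1-q},\beta\eta^{1-q}\}$. Let $Y$ be a finite-dimensional smooth space with a $256\gamma$-frame $(e,w,\psi,a)$ of order $q$.*

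(a) *There are linear $B_1,B_2:Y\to Y$, respectively $\alpha$- and $\beta$-inverse-strongly accretive of order $q$, such that $F(G)=\{0\}$ and the basic iteration diverges geometrically from every positive multiple of $e$. The divergence persists for all step sizes in a neighbourhood of $(\rho,\eta)$.*

(b) *There are linear operators $V_1,V_2$ on $Y$, vectors $u,e_0\in Y$ with $\|u\|=1$, functionals $\varphi_0,L\in Y^*$ and $\sigma>0$ with the following property. Let $1<p\le q$, let $\nu$ be any measure, and let $\Phi:L^p(\nu)\to L^p(\nu)$ be any 1-Lipschitz mapping. Then, on $C=E=L^p(\nu;Y)$, the mappings*
$$B_1y=V_1y+\Phi(\varphi_0(y))\,e_0,\qquad B_2x=V_2x$$
*are $\alpha$- and $\beta$-inverse-strongly accretive of order $q$, and*
$$F(G)=\{zu:\Phi(z)=0\},\qquad\|x-Gx\|\ge\sigma\|\Phi(Lx)\|,\quad\forall x\in E.\tag{3.2}$$

*Proof.* Put $\Gamma=256\gamma$. Taking $x=e$ in (2.3) gives $\Gamma\|w\|^q\le\theta\le a\|w\|$. Hence $\|w\|^{q-1}\le1/\Gamma$, and so $\|w\|\le1/\Gamma$. Thus
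$$\theta\le\|w\|,\qquad\theta\le a/256.\tag{3.3}$$
For $\kappa\in[\theta/3,3\theta]$ define
$$U_1=aQ+R+\kappa P,\qquad U_2=aQ-R+\tfrac\theta3P,\qquad G_0=(I-U_1)(I-U_2).$$
The argument has five steps.

**Step 1.** We prove that $U\in\{U_1,U_2\}$ satisfies
$$\langle Ux,j_q(x)\rangle\ge2\gamma\|Ux\|^q+\tfrac\theta8\|x\|^q,\quad\forall x\in Y.\tag{3.4}$$
Write $U=aQ\pm R+\kappa'P$ with $\kappa'\in[\theta/3,3\theta]$, and let $\|x\|=1$. By (2.2) and (3.3),
$$\langle Ux,j(x)\rangle=(a-\kappa')d(x)+\kappa'\pm\langle Rx,j(x)\rangle\ge\tfrac14\big(a\,d(x)+\theta\big).$$
Since $|\psi(x)|=|\psi(Qx)|\le a\|Qx\|$, we also have
$$\|Ux\|\le2a\|Qx\|+\|w\|+3\theta\le4(a\|Qx\|+\|w\|).$$
Now (2.3) gives $2\gamma\|Ux\|^q\le\frac18(a\,d(x)+\theta)$, and (3.4) follows.

**Step 2.** We compute $G_0$. Let $Y_0=\ker\varphi\cap\ker\psi$, so that $Y=\operatorname{span}\{e,w\}\oplus Y_0$. Both summands are invariant under $U_1$ and $U_2$, and $G_0=(1-a)^2I$ on $Y_0$. From $Re=w$ and $Rw=-\theta e$ we get
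$$\begin{aligned}(I-U_2)e&=(1-\tfrac\theta3)e+w,&\quad(I-U_2)w&=(1-a)w-\theta e,\\ (I-U_1)e&=(1-\kappa)e-w,&\quad(I-U_1)w&=(1-a)w+\theta e.\end{aligned}\tag{3.5}$$
In the basis $(e,-w)$ of the first summand, $G_0$ therefore has the matrix
$$\mathsf M=(m_{ik})=\begin{pmatrix}(1-\kappa)(1-\frac\theta3)+\theta&\theta(a-\kappa)\\[2pt] a-\frac\theta3&(1-a)^2+\theta\end{pmatrix}.$$
By (3.3), all its entries are positive and $1-m_{22}\ge a-\theta>a/2$.

**Step 3.** We prove (a). Take $\kappa=\theta/3$, $B_1=U_1/\rho$ and $B_2=U_2/\eta$. By (3.4) and the choice of $\gamma$, these operators have the required accretivity constants. Here $G=G_0$ and $m_{11}>1+\theta/3$. In particular,
$$\det(I-\mathsf M)=(1-m_{11})(1-m_{22})-m_{12}m_{21}<0,\tag{3.6}$$
so $F(G)=\{0\}$.

Because $\mathsf M$ has positive entries, the iterates (3.1) have the form $x_n=s_ne-t_nw$ with $s_n,t_n\ge0$, and
$$s_{n+1}\ge\Big(1-\alpha_n+\lambda(1-\alpha_n-\beta_n)\frac\theta3\Big)s_n.$$
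By (P), each of these factors is positive and their lower limit exceeds 1. As $\|x_n\|\ge\varphi(x_n)=s_n$, the sequence diverges geometrically.

The divergence used only the strict inequalities $m_{ik}>0$ and $m_{11}>1+\theta/3$. With $B_1,B_2$ fixed, they remain true for all nearby step sizes.

**Step 4.** We choose $\kappa$ so that growth and damping cancel. For $\kappa=3\theta$ we have $1-m_{11}=\frac73\theta-\theta^2\ge2\theta$, whence
$$\det(I-\mathsf M)>\theta a-\theta a^2\ge0.$$
By (3.6) and continuity, $\det(I-\mathsf M)=0$ for some $\kappa\in(\theta/3,3\theta)$. Fix this $\kappa$.

The kernel of $I-G_0$ is now spanned by the unit vector $u$ in the direction of $(1-m_{22})e-m_{21}w$. The functional
$$\chi=\varphi-\frac{m_{12}}{\theta(1-m_{22})}\,\psi$$
satisfies $\chi(e)=1$ and $\chi\circ(I-G_0)=0$. By (3.5), $\xi:=\varphi((I-U_2)u)>0$. Put
$$\varphi_0=\varphi/\xi,\qquad L=\varphi_0\circ(I-U_2),$$
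so that $Lu=1$.

**Step 5.** We prove (b). Choose $\ell>0$ with $\ell+2\gamma\ell^q\le\theta/8$, and set
$$V_1=U_1/\rho,\qquad V_2=U_2/\eta,\qquad e_0=\ell\xi e/\rho,\qquad\sigma=\ell\xi/\|\chi\|.$$
Then $\rho B_1=U_1+T$, where $Ty=\ell\xi\,\Phi(\varphi_0(y))\,e$ is $\ell$-Lipschitz on $E$.

By Lemma 2.3, (3.4) holds on $E$. This proves the accretivity assertion for $B_2$. For $y,y'\in E$ and $h=y-y'$, it gives
$$\begin{aligned}\langle U_1h+Ty-Ty',j_q(h)\rangle&\ge2\gamma\|U_1h\|^q+\big(\tfrac\theta8-\ell\big)\|h\|^q\\&\ge2\gamma\big(\|U_1h\|^q+\|Ty-Ty'\|^q\big)\\&\ge\gamma\|U_1h+Ty-Ty'\|^q,\end{aligned}$$
which proves the assertion for $B_1$.

Finally,
$$x-Gx=(I-G_0)x+\ell\xi\,\Phi(Lx)\,e.$$
Applying $\chi$ pointwise gives $\chi(x-Gx)=\ell\xi\,\Phi(Lx)$, and hence the inequality in (3.2). It follows that $x=Gx$ if and only if $\Phi(Lx)=0$ and $(I-G_0)x=0$. The latter condition means that $x=zu$ for some $z\in L^p(\nu)$, and then $Lx=z$. This proves (3.2). $\square$

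We turn to the four results announced in the introduction.

**Corollary 3.2.** *Let $1<p<q\le2$.*

(a) *Every space $L^p(\nu)$ of dimension at least two is $p$-admissible but not $q$-admissible.*

(b) *For any $\alpha,\beta>0$ there are bounded linear $B_1,B_2$ on $\ell_p$, respectively $\alpha$- and $\beta$-inverse-strongly accretive of order $q$, and a point $x_0$ from which the basic iteration diverges geometrically for all $\rho,\eta>0$.*

*Proof.* (a) The space is strictly convex and $p$-uniformly smooth, so Proposition 2.1 applies. Two disjointly supported unit vectors span a 1-complemented copy of $\ell_p^2$. Lemma 2.5 and Theorem 3.1(a) give a counterexample there for each choice of $\alpha,\beta,\rho,\eta$.

(b) Apply Theorem 3.1(a) in $\ell_p^2$ at every $(\rho,\eta)\in(0,\infty)^2$. Countably many of the resulting neighbourhoods cover $(0,\infty)^2$. Let $B_1^{(i)},B_2^{(i)},e^{(i)}$ correspond to the $i$-th one. On $\ell_p=\ell_p(\ell_p^2)$ put
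$$B_1=\bigoplus_iB_1^{(i)},\qquad B_2=\bigoplus_iB_2^{(i)},\qquad x_0=(2^{-i}e^{(i)})_i.$$
By Lemma 2.3, the accretivity constants are preserved. The iteration (3.1) acts on each block separately, and for any step sizes some block diverges geometrically. $\square$

In the next statement, a *method with $N$ evaluations* evaluates $B_1$ and $B_2$ exactly at no more than $N$ points, and then outputs a point $\hat x$. Its choices may depend on all earlier answers and on a random seed. Its other computations are unrestricted.

**Corollary 3.3.** *Let $1<p<q\le2$ and $\alpha,\beta,\rho,\eta>0$. Consider the systems (1.1) with $C=E$ in which $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly accretive of order $q$.*

(a) *If $E=\ell_p$ or $E=L^p[0,1]$, then every closed subset of $E$ is isometric to the solution set of such a system.*

(b) *There is $\varepsilon_0>0$, depending only on $p,q,\alpha,\beta,\rho,\eta$, with the following property. For every $k\ge1$ and every method with $N$ evaluations on $E=\ell_p^{2k}$, there is such a system with $F(G)=\{x^*\}$, $\|x^*\|\le1$, and*
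$$\mathbb P\big(\|\hat x-G\hat x\|<\varepsilon_0\big)\le(N+1)2^{-k}.$$

*Proof.* We use Theorem 3.1(b) with $Y=\ell_p^2$, as Lemma 2.5 permits. Let $z_0$ be a unit vector of $L^p(\nu)$.

(a) In both cases $L^p(\nu;\ell_p^2)$ is isometric to $L^p(\nu)$. For a closed set $D\ne\emptyset$, take $\Phi(z)=\operatorname{dist}(z,D)z_0$. For $D=\emptyset$, take $\Phi\equiv z_0$. The map $z\mapsto zu$ is an isometry from $D$ onto $F(G)$.

(b) We combine (3.2) with the standard argument of hiding the solution in one of many disjoint balls; compare [8]. Put $\varepsilon_0=\sigma/4$, and assume $N+1<2^k$, since otherwise there is nothing to prove.

Let $\mathcal N$ be a maximal subset of the unit ball of $\ell_p^k$ with mutual distances at least $1/2$. Comparison of volumes gives $|\mathcal N|\ge2^k$. For $\zeta\in\mathcal N$ let
$$\Phi_\zeta(z)=\min\{\|z-\zeta\|,\tfrac14\}\,z_0.$$
The corresponding system has $F(G)=\{\zeta u\}$.

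Fix the random seed and answer all queries as if $\Phi\equiv z_0/4$. Let $y_i$ be the query points and $\hat x$ the output. The open balls of radius $1/4$ centred in $\mathcal N$ are disjoint, so at most $N+1$ of them contain one of the points $\varphi_0(y_i)$ or $L\hat x$. For every other centre $\zeta$, the answers given are the true answers for $\Phi_\zeta$. The method then outputs the same $\hat x$, and (3.2) gives $\|\hat x-G\hat x\|\ge\sigma/4$. Averaging over the seed and over $\zeta\in\mathcal N$ proves the claim. $\square$

In the setting of Theorem 1.1, by contrast, $G$ is nonexpansive and $F(G)$ is convex. Halpern's iteration then reaches residual $\varepsilon$ in $O(\|x_0-x^*\|/\varepsilon)$ steps, whatever the dimension [6, 9].

**Corollary 3.4.** *For a smooth Banach space $X$ and $1<q\le2$, the following are equivalent:*

(i) *$X$ is strictly convex and $q$-uniformly smooth;*

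(ii) *every closed subspace of $L^q([0,1];X)$ is $q$-admissible.*

*Proof.* Assume (i). Inequality (2.1) and the strict convexity of $\|\cdot\|^q$ pass to $L^q([0,1];X)$ by integration, and then to its subspaces. Proposition 2.1 gives (ii).

Assume (ii). The constant functions form a copy of $X$, so $X$ is strictly convex by Lemma 2.2. Suppose that $X$ is not $q$-uniformly smooth. By Lemma 2.6, for each integer $i\ge1$ some plane $Y_i\subset L^q([0,1];X)$ has an $i$-frame of order $q$. The $\ell_q$-sum $E$ of these planes embeds isometrically in $L^q([0,1];X)$, by using disjoint subintervals of $[0,1]$.

Given $\alpha,\beta,\rho,\eta$, choose $i\ge256\gamma$, with $\gamma$ as in Theorem 3.1. The plane $Y_i$ is 1-complemented in $E$, and Theorem 3.1(a) gives a divergent iteration with $C=Y_i$. So $E$ is not $q$-admissible, a contradiction. $\square$

**Corollary 3.5.** *Let $E$ be a smooth Banach space with a monotone Schauder basis, and let $Y_n$ be the span of its first $n$ elements. Suppose that, for each $n$, the norm of $Y_n$ is of class $C^2$ on the set $O_n$ of vectors whose $n$ coordinates are all nonzero. Then $E$ is 2-admissible if and only if it is strictly convex and 2-uniformly smooth. Any $\alpha,\beta,\rho,\eta$ witnessing admissibility satisfy*
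$$c^2\le2049\max\{1,\alpha/\rho,\beta/\eta\},\tag{3.7}$$
*where $c$ is the smoothness constant of $E$.*

*Proof.* Sufficiency is Theorem 1.1. Conversely, let $\alpha,\beta,\rho,\eta$ witness admissibility, and put $\Gamma=256\max\{1,\alpha/\rho,\beta/\eta\}$. By Lemma 2.2, $E$ is strictly convex. Each $Y_n$ is 1-complemented, so by Theorem 3.1(a) it has no $\Gamma$-frame of order 2.

Let $H_x$ be the Hessian of $\frac12\|\cdot\|^2$ on $Y_n$ at $x\in O_n$. It is positive semidefinite, continuous in $x$, and homogeneous of degree zero. If $e\in O_n$ is a unit vector and $H_e$ is positive definite, then Lemma 2.7 gives
$$\langle h,H_eh\rangle=\varphi(h)^2+\langle Qh,H_eQh\rangle\le\|h\|^2+2\Gamma\|Qh\|^2\le(1+8\Gamma)\|h\|^2\tag{3.8}$$
for all $h\in Y_n$.

The duality mapping of $Y_n$ is a homeomorphism, so it maps nonempty open sets onto sets of positive measure. By Sard's theorem, $\det H_x$ cannot vanish identically on a nonempty open subset of $O_n$. Hence, by continuity, the bound (3.8) holds at every point of $O_n$.

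For $x\in O_n$ and $h\in Y_n$, the point $x+th$ lies outside $O_n$ for only finitely many $t$. The $C^1$ function $t\mapsto\frac12\|x+th\|^2$ therefore has second derivative at most $(1+8\Gamma)\|h\|^2$ off a finite set. Integrating twice, we obtain
$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2(1+8\Gamma)\|h\|^2.$$
By density this holds on all of $E$. Thus $E$ is 2-uniformly smooth with $c^2\le1+8\Gamma$, which implies (3.7). $\square$

**Remark 3.6.** For the spaces of Corollary 3.5 with $c^2>2049$, (3.7) shows that the two step size bounds of Theorem 1.1 cannot both be enlarged by more than an absolute factor. We do not claim that every individual 2-admissible space is 2-uniformly smooth. Without a regularity assumption, our converse passes to subspaces of $L^2([0,1];X)$.

**Remark 3.7.** Corollary 3.3(a) depends on the coupling of two mappings in (1.1). The zero set of a single inverse-strongly accretive mapping $B:E\to E$ of order $q$ is convex in every smooth space. Indeed, let $Bx=By=0$, and let $z$ lie strictly between $x$ and $y$. Then $j_q(z-x)$ and $j_q(z-y)$ are multiples of one functional with opposite signs. The defining inequality, applied to the pairs $(z,x)$ and $(z,y)$, forces $Bz=0$.

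## References

[1] K. Aoyama, H. Iiduka, W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl., **2006**(2006), Art. ID 35390.

[2] K. Ball, E.A. Carlen, E.H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., **115**(1994), 463-482.

[3] R.E. Bruck, *Properties of fixed-point sets of nonexpansive mappings in Banach spaces*, Trans. Amer. Math. Soc., **179**(1973), 251-262.

[4] L.C. Ceng, A. Petruşel, J.C. Yao, Y. Yao, *Hybrid viscosity extragradient method for systems of variational inequalities, fixed points of nonexpansive mappings, zero points of accretive operators in Banach spaces*, Fixed Point Theory, **19**(2018), 487-502.

[5] L.C. Ceng, C.Y. Wang, J.C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res., **67**(2008), 375-390.

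[6] J.P. Contreras, R. Cominetti, *Optimal error bounds for non-expansive fixed-point iterations in normed spaces*, Math. Program., **199**(2023), 343-374.

[7] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., **2012**(2012), Art. ID 109236.

[8] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[9] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27**(2017), 640-660.

[10] A. Sipoş, *A note on the Mann iteration for k-strict pseudocontractions in Banach spaces*, arXiv:1605.02237.

[11] Y. Song, L.C. Ceng, *A general iteration scheme for variational inequality problem and common fixed point problems of nonexpansive mappings in q-uniformly smooth Banach spaces*, J. Global Optim., **57**(2013), 1327-1348.

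[12] H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16**(1991), 1127-1138.

[13] Y. Yao, Y.C. Liou, S.M. Kang, *Two-step projection methods for a system of variational inequality problems in Banach spaces*, J. Global Optim., **55**(2013), 801-811.
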